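# Prox-linear iterates converge whenever the composition is convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex function composed with a smooth map, the usual convergence proof for the prox-linear iterates needs a convexity parameter of the pair to vanish. We ask whether convexity of the objective is enough, and show that it is. The length of the trajectory is at most the initial distance to the solution set, times a constant depending only on the dimension. The constant must grow at least doubly exponentially, however small the convexity parameter is. The proof rests on a length bound for approximate projections onto nested convex sets. The same bound extends the Attouch–Bolte–Svaiter convergence theorem to all closed convex functions on $\mathbf R^n$ having a minimizer, with no Kurdyka–Łojasiewicz assumption.

**Key words.** Composite minimization, prox-linear method, finite length, self-contracted curves

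**AMS Subject Classification.** *Primary* 90C25, 65K05; *Secondary* 52A20, 90C30.

## 1 Introduction

We consider the problem

$$\min_x\ F(x):=g(x)+h(c(x)),\tag{1}$$

in which $g$ and $h$ are convex and $c$ is smooth. The basic algorithm for (1) is the *prox-linear method* [15]:

$$x_{k+1}=\operatorname*{argmin}_x\Big\{g(x)+h\big(c(x_k)+\nabla c(x_k)(x-x_k)\big)+\tfrac1{2t_k}\|x-x_k\|^2\Big\}.\tag{2}$$

It includes the prox-gradient method and damped Gauss–Newton schemes.

Drusvyatskiy and Kempton [11] attach to the pair $(h,c)$ a convexity parameter $r\ge0$, and obtain an accelerated rate when $r=0$. This condition implies that $F$ is convex, but it is much stronger. The expanded version [13] tracks the two properties with separate constants.

The distinction already matters for (2). When $r=0$, no step increases the distance to any minimizer, and convergence of the iterates follows. When $r>0$, a step may increase that distance by a fixed factor. Yet $r$ describes only the formula used to write $F$. *Do the iterates converge if we know only that $F$ is convex?*

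Existing techniques do not decide this. Convergence of the iterates is known under Kurdyka–Łojasiewicz (KL) inequalities [2, 5, 17] and under error bounds [12]. However, convex functions can violate the KL inequality [4], and several classical descent methods fail to converge on smooth convex functions [6]. Quasi-Fejér arguments [8] need summable perturbations, which here would presuppose finite length.

The closest work concerns self-contracted curves. Manselli and Pucci [16] bounded the length of steepest descent curves of quasiconvex functions. Their result has been extended to proximal and prox-gradient sequences [3, 9, 14] and to self-contracted curves in any fixed norm [18]. The relaxation in [10] tolerates angular errors of order $1/n$. For (2), we must allow errors that have constant relative size and change from step to step.

We prove a length bound that tolerates such errors, however large the constant, and so answer the question affirmatively. We also show that the price of $r>0$ is real. The iterates can end doubly exponentially far, in the dimension, from a starting point that is close to a minimizer.

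### 1.1 Notation

All norms are Euclidean unless stated otherwise, and $\operatorname{dist}(x,K)$ is the distance from $x$ to a set $K$. We write $\partial f$ for the subdifferential and $f^\star$ for the Fenchel conjugate of a convex function $f$. Sublevel sets are denoted by $[f\le a]:=\{x:f(x)\le a\}$. A function is *quasiconvex* if all of its sublevel sets are convex.

## 2 Main results

We study (1) under the following assumptions:

- (*i*) $g\colon\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is proper, closed, and convex;
- (*ii*) $h\colon\mathbf R^m\to\mathbf R$ is convex and $L$-Lipschitz;
- (*iii*) $c\colon\mathbf R^n\to\mathbf R^m$ has a $\beta$-Lipschitz Jacobian.

The domain of $g$ may be unbounded. Set $\mu:=L\beta$, and let $S_t(x)$ be the result of one step (2) from $x$ with stepsize $t$. The *convexity parameter* is the least $r\ge0$ such that

$$x\mapsto\langle w,c(x)\rangle+\tfrac r2\|x\|^2\quad\text{is convex for every }w\in\operatorname{dom}h^\star.$$

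By [11, Proposition 2.1], we always have $r\le\mu$.

**Example 2.1** (Convex compositions with $r>0$)**.**

- *(Residual norms)* For $h=\|\cdot\|$, the equality $r=0$ forces $c$ to be affine. In contrast, $\|c(\cdot)\|$ is convex whenever each $|c_i|$ is convex.
- *(Finite maxima)* For $h(y)=\max_i y_i$, the equality $r=0$ requires each $c_i$ to be convex even where it is inactive. The convex function $\max\{1,\,x^2+e^{-4x^2}\}$ fails this test.

The only property of the method we need is the following standard estimate.

**Proposition 2.2.** *Let $0<t\le1/\mu$ and $x^+=S_t(x)$. Then every $z\in\operatorname{dom}g$ satisfies*

$$2t\big(F(x^+)-F(z)\big)\le(1+tr)\|z-x\|^2-\|z-x^+\|^2.\tag{3}$$

*Consequently $F(x^+)\le F(x)$, and*

$$\|x^+-x\|\le(1+\sqrt2)\operatorname{dist}\big(x,[F\le F(x^+)]\big).\tag{4}$$

*Proof.* Put $F_x(z):=g(z)+h(c(x)+\nabla c(x)(z-x))$. For $w\in\operatorname{dom}h^\star$, the definition of $r$ gives

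$$\langle w,c(x)+\nabla c(x)(z-x)\rangle\le\langle w,c(z)\rangle+\tfrac r2\|z-x\|^2.$$

Subtracting $h^\star(w)$ and taking the supremum yields $F_x(z)\le F(z)+\frac r2\|z-x\|^2$. Assumptions (*ii*) and (*iii*), followed by strong convexity of the subproblem, give

$$F(x^+)\le F_x(x^+)+\tfrac1{2t}\|x^+-x\|^2\le F_x(z)+\tfrac1{2t}\big(\|z-x\|^2-\|z-x^+\|^2\big).$$

This proves (3), and the choice $z=x$ gives descent. If $F(z)\le F(x^+)$, then (3) and $tr\le1$ imply $\|z-x^+\|\le\sqrt2\|z-x\|$. The triangle inequality gives (4). □

Our main result is the following.

**Theorem 2.3** (Convergence of the iterates)**.** *There is a constant $C_n$, depending only on $n$, with the following property. Suppose that $F$ is quasiconvex, and run (2) from $x_0\in\operatorname{dom}g$ with stepsizes $t_k\in(0,1/\mu]$. If a point $x^*$ satisfies $F(x^*)\le F(x_k)$ for all $k$, then*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le C_n\|x_0-x^*\|.$$

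*In particular, the iterates converge. If moreover $F$ is convex and $\sum_kt_k=\infty$, their limit minimizes $F$.*

Any minimizer of $F$, or any cluster point of the iterates, can serve as $x^*$.

Inequality (4) says that each step is at most a constant times longer than the projection onto the sublevel set it reaches. This alone bounds the length.

**Theorem 2.4** (Approximate projections)**.** *For every $n$ and every $\alpha\ge1$, there is a constant $C(n,\alpha)$ with the following property. Let $K_1\supseteq\dots\supseteq K_N$ be closed convex subsets of $\mathbf R^n$, and let the points $x_0,\dots,x_N$ satisfy*

$$x_{k+1}\in K_{k+1}\qquad\text{and}\qquad\|x_{k+1}-x_k\|\le\alpha\operatorname{dist}(x_k,K_{k+1})$$

*for $0\le k<N$. Then*

$$\sum_{k=0}^{N-1}\|x_{k+1}-x_k\|\le C(n,\alpha)\operatorname{dist}(x_0,K_N).$$

The case $\alpha=1$ follows from the theory of self-contracted curves [9, 16]. Allowing arbitrary $\alpha$ is what brings algorithms within reach. For instance, Attouch, Bolte, and Svaiter [2] prove convergence of sequences satisfying the two conditions below, assuming the KL property. Convexity can replace that assumption.

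**Corollary 2.5** (Descent methods)**.** *Let $f\colon\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be a proper closed convex function with a minimizer. Suppose that points $x_k\in\operatorname{dom}f$ and constants $a,b>0$ satisfy, for all $k$,*

$$f(x_{k+1})+a\|x_{k+1}-x_k\|^2\le f(x_k),\qquad\operatorname{dist}\big(0,\partial f(x_{k+1})\big)\le b\|x_{k+1}-x_k\|.$$

*Then the sequence has finite length and converges to a minimizer of $f$.*

On convex problems whose smooth part has a Lipschitz gradient, this covers the cyclic block prox-gradient method of [7]. It also covers the variable metric prox-gradient method with any bounded sequence of metrics dominating the Lipschitz constant. No control on the variation of the metrics, as in [8], is needed.

When $r=0$, inequality (3) keeps the iterates within distance $2\|x_0-x^*\|$ of $x_0$. For positive $r$, the situation is very different.

**Theorem 2.6** (Dependence on the dimension)**.** *Fix $\beta\in(0,1]$ and $h=\max\{0,\cdot\}$. For all sufficiently large $n$, there exist a polyhedral convex function $g\colon\mathbf R^n\to\mathbf R$, a $C^\infty$ function $c\colon\mathbf R^n\to(-\infty,0]$ with $\beta$-Lipschitz gradient, and a point $x_0$ such that:*

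- *$x_0$ is within distance one of a minimizer of the convex function $F=g+h\circ c=g$;*
- *the method (2) with $t_k\equiv1$ produces an iterate at distance at least $2^{2^{n/4}}$ from $x_0$.*

Thus $C_n\ge2^{2^{n/4}}$ for large $n$, whereas length bounds for self-contracted sequences are of size $n^{O(n)}$ [14, 16]. Our proof gives an effective but far larger value of $C_n$, and we do not determine its true growth. Our results also do not cover the inertial scheme of [11], which is not a descent method.

## 3 Convergence Analysis

We prove Theorem 2.4 by induction on the dimension. Projecting onto a hyperplane introduces errors, so we work with a more tolerant object than nested sets.

Fix $\gamma\in(0,1]$ throughout. A *chain with slack $\theta>0$* consists of points $x_0,\dots,x_N$ with $N\ge1$, numbers $\ell_0,\dots,\ell_{N-1}>0$, and $1$-Lipschitz affine functions $\phi_0,\dots,\phi_{N-1}$, such that

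$$\|x_{k+1}-x_k\|\le\ell_k,\qquad\phi_k(x_k)\ge\gamma\ell_k,\qquad\phi_k(x_j)\le\theta(\ell_k+\dots+\ell_{j-1})\quad\text{for }j>k.\tag{5}$$

Its *length* and *depth* are

$$T:=\sum_k\ell_k\qquad\text{and}\qquad\Delta:=\max_k\phi_k(x_0)>0.$$

Any run of consecutive steps of a chain is a chain with the same slack.

We first record an elementary fact: well-spread linear inequalities confine a vector to a pointed cone.

**Lemma 3.1.** *Let $V$ be a finite subset of the unit ball of $\mathbf R^n$. Suppose that $\omega>0$ and $\max_{v\in V}|\langle v,d\rangle|\ge\omega\|d\|$ for all $d$. Then there are $u_1,\dots,u_n\in V$ and a vector $\zeta$ with $\|\zeta\|\le n$ having the following property. If $\varepsilon\ge0$ and vectors $v_1,\dots,v_n,d$ satisfy $\|v_j-u_j\|\le\frac\omega{4n}$ and $\langle v_j,d\rangle\le\varepsilon$ for all $j$, then*

$$\tfrac\omega2\|d\|\le\langle\zeta,d\rangle+2n\varepsilon.$$

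*Proof.* The set $V$ spans $\mathbf R^n$. Choose $u_j\in V$ maximizing $|\det(u_1,\dots,u_n)|$, and set $\zeta:=-\sum_ju_j$. By Cramer's rule, each $v\in V$ is a combination of the $u_j$ with coefficients in $[-1,1]$. Hence

$$\omega\|d\|\le\sum_j|\langle u_j,d\rangle|=\langle\zeta,d\rangle+2\sum_j\max\{\langle u_j,d\rangle,0\}\le\langle\zeta,d\rangle+2n\varepsilon+\tfrac\omega2\|d\|.\qquad\square$$

The next lemma is the heart of the paper. Its proof cuts a sequence into minimal runs that exhibit a given list of types, a device familiar from random products of contractions [1]. Induction on the dimension is also used in [18].

**Lemma 3.2.** *For every $n\ge0$, there is $\eta_n\in(0,1]$, depending only on $n$ and $\gamma$, such that every chain in $\mathbf R^n$ with slack $\theta\le\eta_n$ satisfies $\Delta\ge\eta_nT$.*

*Proof.* In dimension zero, (5) forces $\theta\ge\gamma$, so $\eta_0:=\gamma/2$ works vacuously.

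Let $n\ge1$ and put $\omega:=\eta_{n-1}/2$. Partition the unit ball of $\mathbf R^n$ into finitely many *cells* of diameter at most $\frac\omega{4n}$. We prove the following claim by a second induction, on $\nu$.

> There is $\kappa_\nu\in(0,\omega]$ such that $\Delta\ge\kappa_\nu T$ for every chain with slack at most $\kappa_\nu$ whose gradients $\nabla\phi_k$ meet at most $\nu$ cells.

Taking $\nu$ to be the total number of cells then proves the lemma. The case $\nu=0$ is vacuous, with $\kappa_0:=\omega$.

Let $\nu\ge1$ and $\kappa:=\kappa_{\nu-1}$. Consider a chain with slack $\theta\le\kappa$ whose gradients meet at most $\nu$ cells. It suffices to show

$$T\le C(\Delta+\theta T),\tag{6}$$

with $C$ depending only on $n,\gamma,\omega,\kappa$. Indeed, we may then take $\kappa_\nu:=\min\{\kappa,\frac1{2C}\}$.

**Step 1: gradients close to a hyperplane.** Suppose that a unit vector $e$ satisfies $|\langle\nabla\phi_k,e\rangle|\le\omega$ for all $k$. Let $P$ be the orthogonal projection onto $e^\perp$, and define on $e^\perp$ the functions

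$$\tilde\phi_k(y):=\phi_k(x_k)+\langle\nabla\phi_k,y-Px_k\rangle.$$

Then $|\tilde\phi_k(Px_j)-\phi_k(x_j)|\le\omega\|x_j-x_k\|$ for all $j,k$. So the data $(Px_k,\ell_k,\tilde\phi_k)$ form a chain in $e^\perp$, with slack $\theta+\omega\le\eta_{n-1}$ and depth at most $\Delta+\omega T$. The outer induction gives $\Delta+\omega T\ge2\omega T$, which proves (6) in this case.

We may therefore assume that Lemma 3.1 applies to $V=\{\nabla\phi_k\}_k$. Fix the resulting vectors $u_1,\dots,u_n$ and $\zeta$.

**Step 2: blocks.** Call a set of indices *complete* if its gradients meet each of the cells containing $u_1,\dots,u_n$. Set $k_0:=0$. Let $k_{i+1}$ be the least index for which $\{k_i,\dots,k_{i+1}-1\}$ is complete, or $N$ if there is none. Stop when $k_I=N$. We call $\{k_i,\dots,k_{i+1}-1\}$ *block $i$*. Blocks $0,\dots,I-2$ are complete. Write

$$y_i:=x_{k_i},\qquad\lambda_i:=\sum_{k\in\text{block }i}\ell_k,\qquad\Lambda(i,j):=\lambda_i+\dots+\lambda_{j-1}.$$

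By (5),

$$\phi_k(y_j)\le\theta\Lambda(i,j)\qquad\text{for $k$ in block $i$ and }j>i.\tag{7}$$

Put $\delta:=\kappa\gamma/4$. We claim that one of the functions $\phi_k$ of block $i$, which we name $\psi_i$, satisfies

$$\psi_i(y_i)\ge\delta\lambda_i.\tag{8}$$

To see this, let $k$ be the last index of the block and put $\lambda':=\lambda_i-\ell_k$. If $\lambda'<\gamma\lambda_i/4$, then $\phi_k(y_i)\ge\gamma\ell_k-\lambda'\ge\gamma\lambda_i/2$. Otherwise, the block without its last index is a chain of length $\lambda'$ starting at $y_i$. It is not complete, so its gradients meet at most $\nu-1$ cells. Its depth is therefore at least $\kappa\lambda'\ge\delta\lambda_i$. This proves (8).

Combining (7) and (8) gives the separation estimate

$$\delta\lambda_i\le\|y_j-y_i\|+\theta\Lambda(i,j)\qquad\text{for }j>i.\tag{9}$$

Next let $i\le I-2$ and $\varepsilon\ge0$, and suppose that a point $q$ satisfies $\phi_k(q)\le\varepsilon$ for all $k$ in block $i$. For such $k$ we have $\phi_k(y_i)\ge-\lambda_i$, and hence $\langle\nabla\phi_k,q-y_i\rangle\le\varepsilon+\lambda_i$. Since the block is complete, Lemma 3.1 yields

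$$\tfrac\omega2\|q-y_i\|\le\langle\zeta,q-y_i\rangle+2n(\varepsilon+\lambda_i).\tag{10}$$

**Step 3: the sequence cannot go far and return.** Let $D(a,b)$ denote the diameter of $\{y_a,\dots,y_b\}$. Define

$$\sigma:=\frac{\delta\omega}{8n},\qquad A:=\frac{12}\sigma\Big(\frac3\delta\Big)^{1+(3/\sigma)^n}.$$

Suppose that indices $0\le a<b\le I$, a point $q$, and a number $\varepsilon\ge\theta\Lambda(a,b)$ satisfy

$$\|q-y_a\|\le\varepsilon\qquad\text{and}\qquad\phi_k(q)\le\varepsilon\quad\text{for }k_a\le k<k_b.$$

We show that $D(a,b)\le A\varepsilon$.

Put $R_i:=\|y_i-q\|$ and $\rho_i:=\max\{6\varepsilon/\sigma,R_a,\dots,R_i\}$, so that $\rho_a=6\varepsilon/\sigma$. By (8), we have $\delta\lambda_i\le R_i+\varepsilon$ for $a\le i<b$. Since $R_{i+1}\le R_i+\lambda_i$, it follows that

$$\lambda_a\le2\varepsilon/\delta\qquad\text{and}\qquad\rho_{i+1}\le(3/\delta)\rho_i.$$

Call $i\in\{a+1,\dots,b\}$ a *record* if $\rho_i>\rho_{i-1}$. We bound the number of records.

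Let $i<j$ be records with $i\ne I-1$. Then $a<i\le I-2$ and $R_j>R_i>6\varepsilon/\sigma$. Apply (10) to block $i$ with the point $q$, and to block $a$ with the point $y_i$, which (7) permits. Adding the two inequalities gives

$$\tfrac\omega2R_i\le\langle\zeta,q-y_a\rangle+4n\varepsilon+2n\lambda_a+2n\lambda_i\le\frac{9n\varepsilon}\delta+2n\lambda_i.$$

Together with (8), this implies

$$\psi_i(y_i)\ge2\sigma R_i-5\varepsilon\ge\sigma R_i+\varepsilon.$$

On the other hand, $\psi_i\le\varepsilon$ at both $q$ and $y_j$. The same bound therefore holds at the point $q+\frac{R_i}{R_j}(y_j-q)$ between them. As $\psi_i$ is $1$-Lipschitz, we obtain

$$\Big\|\frac{y_i-q}{R_i}-\frac{y_j-q}{R_j}\Big\|\ge\sigma.$$

By comparing volumes, at most $(3/\sigma)^n$ unit vectors can have pairwise distances at least $\sigma$. Hence there are at most $1+(3/\sigma)^n$ records, and $D(a,b)\le2\rho_b\le A\varepsilon$ as claimed.

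We use this twice. The choice $q=y_b$ gives

$$D(a,b)\le A\big(\|y_b-y_a\|+\theta\Lambda(a,b)\big)\qquad\text{for all }a\le b.\tag{11}$$

The choice $q=x_0$, $a=0$, $b=I$ gives

$$D:=D(0,I)\le A(\Delta+\theta T).\tag{12}$$

**Step 4: from diameter to length.** Set $B:=10nA/\omega$ and $Q:=\lceil2\sqrt nB/\delta\rceil$. Divide the blocks into $G\ge0$ consecutive groups of exactly $Q^n$ blocks, followed by one last group containing between $1$ and $Q^n$ blocks. If group $s$ consists of blocks $a,\dots,b-1$, put $D_s:=D(a,b)$ and $T_s:=\Lambda(a,b)$. Let $\Sigma:=\sum_{s=1}^{G+1}D_s$. Summing (9) with $j=i+1$ over all blocks gives

$$\delta T\le Q^n\Sigma+\theta T.\tag{13}$$

It remains to bound $\Sigma$.

For $1\le s\le G$, let $i_s$ be a block of group $s$ with the least $\lambda_i$, and set $E:=\sum_{s=1}^G\lambda_{i_s}$. The $Q^n+1$ points $y_i$ of this group lie in a cube of side $D_s$. Two of them are therefore within distance $\sqrt nD_s/Q$. Applying (9) to this pair yields $\delta\lambda_{i_s}\le\sqrt nD_s/Q+\theta T_s$. By the choice of $Q$,

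$$BE\le\tfrac12\Sigma+B\theta T/\delta.\tag{14}$$

Put $i_0:=0$, $i_{G+1}:=I$, and $W:=\sum_{s=0}^G\|y_{i_{s+1}}-y_{i_s}\|$. We have $D_s\le D(i_{s-1},i_s)+D(i_s,i_{s+1})$ for $s\le G$, and $D_{G+1}\le D(i_G,i_{G+1})$. Hence (11) gives

$$\Sigma\le2A(W+\theta T).$$

For $1\le s\le G$ we have $i_s\le I-2$. So (10) applies to block $i_s$, with $q=y_{i_{s+1}}$ and $\varepsilon=\theta\Lambda(i_s,i_{s+1})$. Sum these inequalities. The inner products telescope, and the term $s=0$ of $W$ is at most $D$. Thus

$$\tfrac\omega2(W-D)\le nD+2n(\theta T+E).$$

The last two displays imply $\Sigma\le B(D+E+\theta T)$. Using (14), we conclude

$$\Sigma\le2B(D+2\theta T/\delta).$$

Substituting this and (12) into (13) proves (6), and completes both inductions. □

The convergence results now follow quickly.

*Proof of Theorem 2.4.* Discard all steps of length zero; we may assume that some step remains. Put $\gamma:=1/\alpha$ and $\ell_k:=\|x_{k+1}-x_k\|$. Let $\bar x_k\ne x_k$ be the projection of $x_k$ onto $K_{k+1}$, and define

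$$\phi_k(y):=\Big\langle\frac{x_k-\bar x_k}{\|x_k-\bar x_k\|},\,y-\bar x_k\Big\rangle.$$

Then $\phi_k(x_k)=\operatorname{dist}(x_k,K_{k+1})\ge\gamma\ell_k$. Moreover $\phi_k\le0$ on $K_{k+1}$, which contains $K_N$ and all later points. We thus have a chain with slack $\eta_n$ and depth at most $\operatorname{dist}(x_0,K_N)$. Lemma 3.2 gives the result with $C(n,\alpha)=1/\eta_n$. □

*Proof of Theorem 2.3.* The sets $K_k:=[F\le F(x_k)]$ are closed, convex, and nested, and they contain $x^*$. By (4), Theorem 2.4 gives the length bound with $C_n=C(n,1+\sqrt2)$. Let $\bar x$ be the limit of the iterates.

Suppose that $\sum_kt_k=\infty$. Closedness and descent give $F(\bar x)\le F(x_k)$ for all $k$. Sum (3) over $k<N$, divide by $2\sum_{k<N}t_k$, and let $N\to\infty$. We obtain

$$F(\bar x)\le F(z)+\tfrac r2\|z-\bar x\|^2\qquad\text{for all }z.$$

Thus all directional derivatives of $F$ at $\bar x$ are nonnegative. If $F$ is convex, then $\bar x$ is a minimizer. □

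*Proof of Corollary 2.5.* Put $d_k:=\|x_{k+1}-x_k\|$. If some $d_k$ vanishes, then $x_{k+1}$ is a minimizer and the sequence stays there. So assume that all $d_k$ are positive.

List the indices $k\ge1$ with $d_k\ge d_{k-1}/2$ as $k_0<k_1<\cdots$. If the list is finite, the steps eventually decay geometrically and the length is finite. Otherwise, set $K_j:=[f\le f(x_{k_j})]$. For $k=k_j$ and $z\in K_{j+1}$, the subgradient inequality gives

$$ad_k^2\le f(x_k)-f(z)\le bd_{k-1}\|x_k-z\|\le2bd_k\|x_k-z\|.$$

Consequently,

$$\|x_{k_{j+1}}-x_{k_j}\|\le\sum_{k_j\le k<k_{j+1}}d_k\le2d_{k_j}\le\tfrac{4b}a\operatorname{dist}(x_{k_j},K_{j+1})\le\tfrac{4b}a\|x_{k_{j+1}}-x_{k_j}\|.$$

Every $K_j$ contains the minimizers of $f$, so Theorem 2.4 shows that the subsequence has finite length. The same display then gives $\sum_kd_k<\infty$. Since $\partial f$ has a closed graph, the limit is a minimizer. □

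## 4 Dependence on the Dimension

An *$\epsilon$-path* consists of points $y_0,\dots,y_N$ with $y_k\ne y_{k+1}$, and *normals* $u_0,\dots,u_{N-1}$, such that

$$\|u_k-e_k\|\le\epsilon\qquad\text{and}\qquad\langle u_k,y_j-y_{k+1}\rangle\le0\quad\text{for }j>k.\tag{15}$$

Here $e_k:=(y_k-y_{k+1})/\|y_k-y_{k+1}\|$. The length of the path is $\sum_k\|y_{k+1}-y_k\|$.

We first build long $\epsilon$-paths, and then make the prox-linear method follow them. The planar part of the next construction is related to the nested polygons of [4].

**Lemma 4.1.** *Let $\epsilon\le1$, and let $M$ exceed a suitable absolute constant. Suppose that $\mathbf R^n$ contains an $\epsilon$-path of length $M$ and diameter at most one. Then $\mathbf R^{n+2}$ contains an $(\epsilon+3M^{-1/12})$-path of length $M^{3/2}$ and diameter at most one.*

*Proof.* Put $\rho:=M^{-1/12}$, $J:=\lfloor M\rho^3/8\rfloor$, and $d:=\rho^2/(4J^2)$. For large $M$, we have $\rho\le1/4$ and $J\ge1$.

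Let $\xi_0,\xi_1,\dots$ be the zigzag $0,1,\dots,J,J-1,\dots,0,1,\dots$, and let $l_i:=2\lfloor i/J\rfloor$. For $0\le i<J^3$, define points and affine functions in the plane by

$$a_i:=(\xi_i,\ \xi_i^2+l_i),\qquad b_i:=(\xi_{i+1},\ \xi_{i+1}^2+l_i-1),\qquad\chi_i(\xi,\tau):=2\xi_i\xi-\xi_i^2+l_i-\tau.$$

Then

$$\chi_i(a_j)=l_i-l_j-(\xi_j-\xi_i)^2,\qquad\chi_i(b_j)=l_i-l_j+1-(\xi_{j+1}-\xi_i)^2.$$

Both values vanish for $j=i$. Both are at most $-1$ for $j>i$: either $l_j\ge l_i+2$, or else $|\xi_j-\xi_i|\ge1$ and $|\xi_{j+1}-\xi_i|\ge2$.

Rescale the plane by $(\xi,\tau)\mapsto(\xi/J,\rho\tau/J^2)$ and multiply each $\chi_i$ by $\rho/J^2$, keeping the same names. We now have the following facts.

- The points lie in a $1\times4\rho$ rectangle, $\|a_i-b_i\|\le2/J$, and $a_{i+1}$ lies directly above $b_i$.
- Each gradient $\nabla\chi_i$ is within $2\rho$ of $(0,-1)$.
- We have $\chi_i=0$ on the segment $[a_i,b_i]$, and $\chi_i\le-\rho/J^2$ on $[a_j,b_j]$ for $j>i$.

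The new path lies in $\mathbf R^n\times\mathbf R^2$ and has $J^3$ stages. In stage $i$, its first component runs through the points $dy_k$ if $i$ is even, and through $d(y_0+y_N-y_k)$ if $i$ is odd. Meanwhile, its second component moves from $a_i$ to $b_i$, in proportion to the length covered by the first. Step $k$ of this stage receives the normal $((-1)^iu_k,\ \rho\nabla\chi_i)$. Between stages, one more step moves the second component from $b_i$ to $a_{i+1}$, with normal $(0,\nabla\chi_{i+1})$.

The steps between stages satisfy (15) with error $2\rho$, by the facts above. Within a stage, the ratio of the speed of the second component to that of the first is at most $2/(JMd)\le\rho$. So the unit direction is within $\rho$ of $((-1)^ie_k,0)$. Since $\|\rho\nabla\chi_i\|\le2\rho$, the first condition of (15) holds with error $\epsilon+3\rho$.

For later points of the same stage, the second condition of (15) is inherited from the given path, because $\chi_i$ vanishes there. Now consider a point of a later stage. All first components lie within $2d$ of each other, and $\|u_k\|\le2$. The inner product in (15) is thus at most $4d-\rho^2/J^2=0$.

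The new path has diameter at most $3$ and length at least $J^3Md=JM\rho^2/4$. The latter quantity has order $M^{19/12}$, so it exceeds $3M^{3/2}$ for large $M$. Rescaling completes the proof. □

*Proof of Theorem 2.6.* Fix $\epsilon\in(0,1/6]$, to be chosen in terms of $\beta$ alone.

**The path.** Take an integer $M$, large enough for Lemma 4.1, with $3\sum_{j\ge0}M^{-(3/2)^j/12}\le\epsilon/2$. In $\mathbf R^{M^2}$, start at $M^{-1}(1,\dots,1)$ and set the coordinates to zero one at a time. This is a $0$-path of length $M$ and diameter one. Applying Lemma 4.1 a total of $p$ times gives an $(\epsilon/2)$-path in dimension $M^2+2p$, with length $M^{(3/2)^p}$ and diameter at most one.

Append to each point a coordinate equal to $\epsilon/2$ times the length covered so far, and append a zero to each normal. The result is an $\epsilon$-path $y_0,\dots,y_N$ with

$$\|y_N-y_0\|\ge\tfrac\epsilon2M^{(3/2)^p}.$$

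Take $p=\lfloor(n-M^2-1)/2\rfloor$ and regard the path as lying in $\mathbf R^n$. Since $\sqrt{3/2}>2^{1/4}$, the right side exceeds $2^{2^{n/4}}$ for large $n$.

**The function $g$.** Choose $d_k>0$ so that $\|y_{k+1}-y_k\|/d_k$ is an integer and $d_{k+1}\le\epsilon d_k/8$. Define

$$\phi_k(y):=\langle u_k,y-y_{k+1}\rangle,\qquad g:=(1+6\epsilon)\sum_kd_k\max\{\phi_k,0\}.$$

The normals ignore the appended coordinate. Hence $g$ attains its minimum value zero at the point obtained from $y_N$ by setting that coordinate to zero. This minimizer is within distance one of $x_0:=y_0$.

Divide each segment $[y_k,y_{k+1}]$ into steps of length $d_k$. Consider one such step, from $x$ to $x^+=x-d_ke_k$. We have $\phi_j(x^+)\le0$ for $j<k$, and $\phi_k(x^+)\ge0$. The terms of $g$ with $j>k$ have total Lipschitz constant at most $4\sum_{j>k}d_j\le\epsilon d_k$. So there is a subgradient $v\in\partial g(x^+)$ within $\epsilon d_k$ of $(1+6\epsilon)d_ku_k$.

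Put $d_x:=d_k$ and $q_x:=v-d_ke_k$. Then $\|q_x-6\epsilon d_xe_k\|\le3\epsilon d_x$, and therefore

$$\|q_x\|\le9\epsilon d_x\qquad\text{and}\qquad\langle q_x,x-x^+\rangle\ge3\epsilon d_x^2.\tag{16}$$

**The function $c$.** Every subdivision point $x'$ after $x$ satisfies $\phi_k(x')\le\phi_k(x^+)$. Hence

$$\|x-x'\|\ge\frac{d_k\langle u_k,e_k\rangle}{\|u_k\|}\ge\frac{1-\epsilon}{1+\epsilon}\,d_k>\frac{d_x}2.$$

The step lengths are nonincreasing, so the closed balls with centers $x$ and radii $d_x/4$ are disjoint. Fix a smooth function $\varphi\colon\mathbf R\to[0,1]$ that equals one near zero and vanishes on $[1/4,\infty)$. Summing over the starting points $x$ of all steps, define

$$c(y):=-\sum_x\varphi\Big(\frac{\|y-x\|}{d_x}\Big)\big(3\epsilon d_x^2+\langle q_x,y-x\rangle\big).$$

By (16), we have $c\le0$. Disjointness of the supports and the product rule give $\|\nabla^2c\|\le C_0\epsilon$, where $C_0$ depends only on $\varphi$. We take $\epsilon\le\beta/C_0$.

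**The iterates.** At each starting point $x$, we have $c(x)=-3\epsilon d_x^2$ and $\nabla c(x)=-q_x$. By (16), the linearization $c(x)+\langle\nabla c(x),x^+-x\rangle$ is nonnegative, so $1$ is a subgradient of $h$ there. The identity

$$v+\nabla c(x)+(x^+-x)=0$$

is then the optimality condition for $x^+=S_1(x)$. The method therefore visits every subdivision point in order, and reaches $y_N$. □
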